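# From Sparse to Dense Functional Data: An Elementary Proof of the Unified Gaussian Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the Gaussian approximation of Cai and Hu (2024) for the B-spline estimator of a functional mean. First, we derive a sup-norm coupling from truncation and one Taylor expansion. Then we apply it separately to the sparsely and the densely observed subjects. We also show that the theorem, as printed, can fail when one subject dominates the variance, and we supply the missing condition. This condition holds automatically when subjects have comparable numbers of observations, and it is sharp up to a power of $\log n$. All other assumptions and both conclusions are unchanged.

## 1 Introduction

A functional data set usually consists of $n$ random curves, the $i$-th of which is recorded with noise at $N_i$ points. The behavior of a mean estimator changes as the $N_i$ grow; see Zhang and Wang (2016). For this reason, simultaneous confidence bands were first developed one regime at a time, for instance by Cao, Yang and Todem (2012) for dense data and by Zheng, Yang and Härdle (2014) for sparse data.

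Cai and Hu (2024, Theorem 1) cover all regimes by one Gaussian approximation for the pooled B-spline estimator. Related results are given by Lou and Wu (2026) for local linear estimators and by Cai, Li and Hu (2026) for covariance functions. The proof of Cai and Hu is in a supplement that we have not seen. Their main text identifies its principal tool as the Euclidean coupling of Mies and Steland (2023), which rests on the martingale embeddings of Eldan, Mikulincer and Zhai (2020).

However, B-splines are nonnegative and sum to one, so their coefficients need only be coupled in the sup-norm. This paper proves such a coupling directly. No stochastic calculus is involved, the empirical Gram matrix is handled by a variance computation, and the bias is read off the normal equations. Beyond textbook inequalities, we quote only basic properties of B-splines, Kantorovich–Rubinstein duality, and a Gaussian anti-concentration inequality.

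The ingredients have well-known origins. Lindeberg replacement after Gaussian smoothing is the usual route to the coupling of Yurinskii (1978); see Pollard (2002, Chapter 10). Sup-norm versions, with the Taylor remainder used below, appear in Belloni et al. (2019) and Cattaneo, Masini and Underwood (2025, 2026). Cattaneo, Farrell and Feng (2020) apply one to spline regression with independent observations. Reduction to a coarse grid is a classical device; see Dudley and Philipp (1983). Our part is to truncate so that only marginal third moments enter, and to split the subjects according to their own sampling frequencies.

Section 2 states the theorem and explains the one correction it needs. Section 3 concludes. Complete proofs are given in the Supplementary Material below.

## 2 Main results

### 2.1 Notations

We write $\|\cdot\|_2$ for the Euclidean norm. The symbol $\|\cdot\|_\infty$ denotes the sup-norm of a vector or function, and the largest absolute row sum of a matrix. The class $\mathcal H_{q,\nu}$ consists of functions whose derivatives of order $q$ are $\nu$-Hölder, with Hölder constant $\|\cdot\|_{q,\nu}$. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that do not depend on $n$. Throughout, $L=\log n$.

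### 2.2 B-spline estimator

The observations are
$$Y_{ij}=\eta_i(X_{ij})+\sigma(X_{ij})\epsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le N_i .$$
The $\eta_i$ are i.i.d. copies of a continuous process $\eta$ on $[0,1]$ with mean $m$ and covariance $G$. The $X_{ij}$ are i.i.d. with density $f$. The $\epsilon_{ij}$ are independent with mean $0$ and variance $1$. These three families are independent. The counts $N_i\ge2$ are deterministic and may depend on $n$. Put $M=\sum_iN_i$ and $\bar N=M/n$, and let $X,X'$ be independent with density $f$.

Let $B=(B_1,\dots,B_{J+p})^\top$ be the B-spline basis of fixed order $p$ with $J=J_n$ equally spaced interior knots. The least squares estimator is $\hat m=B^\top\hat\theta$, where
$$\hat V\hat\theta=\frac1M\sum_{i,j}B(X_{ij})Y_{ij},\qquad \hat V=\frac1M\sum_{i,j}B(X_{ij})B^\top(X_{ij}).$$
With $V=\mathbb E\hat V$, define $\Sigma=\Sigma_1+\Sigma_2$ by
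$$\Sigma_1=\frac{\sum_iN_i(N_i-1)}{n\bar N^2}\,V^{-1}\mathbb E\{B(X)B^\top(X')G(X,X')\}V^{-1},$$
$$\Sigma_2=\frac1{\bar N}\,V^{-1}\mathbb E\big[B(X)B^\top(X)\{G(X,X)+\sigma^2(X)\}\big]V^{-1}.$$
The standardized error is
$$T_n(x)=\frac{\hat m(x)-m(x)}{s_n(x)},\qquad s_n(x)=n^{-1/2}\|\Sigma^{1/2}B(x)\|_2 .$$

### 2.3 Strong approximation by Gaussian processes

The first five assumptions are those of Cai and Hu (2024).

- **(A1)** $m\in\mathcal H_{q,\nu}$ for an integer $q>0$ and $\nu\in(0,1]$. Put $q^*=q+\nu$.
- **(A2)** $f$ is bounded away from zero and infinity.
- **(A3)** $\sigma$ is bounded, and $\mathbb E|\epsilon_{ij}|^{r_1}$ is bounded for an integer $r_1\ge3$.
- **(A4)** $G\in\mathcal H_{0,\beta}$ for some $\beta\in(0,1]$, $G(x,x)\ge c_G>0$, and $\sup_x\mathbb E|\eta(x)|^{r_2}<\infty$ for an integer $r_2\ge3$.
- **(A5)** $p\ge q^*$. Put $r=\min(r_1,r_2)$ and $b_i=\sum_{s=1}^r(N_i/J)^s$. If $\bar N\lesssim J$, then
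$$J^{-q^*-1/2}(n\bar NL)^{1/2}\to0,\qquad J^{3-2/r}n^{-2+2/r}\bar N^{-1}L^2\sum_ib_i^{2/r}\to0 .$$
If $\bar N/J\to\infty$, then
$$J^{-q^*}(nL)^{1/2}\to0,\qquad J^{4-2/r}n^{-2+2/r}\bar N^{-2}L^2\sum_ib_i^{2/r}\to0 .$$

If a design alternates between the two cases, (A5) is read along subsequences. The next assumption prevents a few subjects from dominating the sample. Define
$$D^2=\sum_iN_i(N_i+J),\qquad \rho_n=\frac1D\Big(J\sum_iN_i^r\Big)^{1/r}.$$

- **(A6)** $\rho_n=o(L^{-3/2})$.

**Theorem 1.** *Assume (A1)–(A6). On an extension of the probability space there is $Z_n\sim N(0,I_{J+p})$ such that the process $\mathcal G_n(x)=B^\top(x)\Sigma^{1/2}Z_n/\|\Sigma^{1/2}B(x)\|_2$ satisfies*
$$\|T_n-\mathcal G_n\|_\infty=o_p(L^{-1/2}).\tag{2.1}$$
*Moreover,*
$$\sup_{t\in\mathbb R}\big|\mathbb P(\|T_n\|_\infty\le t)-\mathbb P(\|\mathcal G_n\|_\infty\le t)\big|\to0.\tag{2.2}$$

These are the two conclusions of Cai and Hu, with their remainder $R_n=T_n-\mathcal G_n$. The counts may stay bounded or diverge at any rate. Our bounds depend on the model only through the constants in (A1)–(A4), so the laws may also vary with $n$.

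### 2.4 Unbalanced sampling

For the usual designs, (A6) adds no restriction.

**Proposition 1.** *Under (A5), each of the following implies (A6).*

1. *$n^{-1}\sum_iN_i^r\lesssim(n^{-1}\sum_iN_i^2)^{r/2}$. This includes every design with $\max_iN_i\lesssim\bar N$.*
2. *(A5) still holds when $\sum_ib_i^{2/r}$ is replaced by $n^{1-2/r}(\sum_ib_i)^{2/r}$.*

Part 1 also covers the balance condition that Cai, Li and Hu (2026) impose for covariance estimation. For general designs, (A6) can be neither omitted nor much weakened.

**Proposition 2.**

1. *There are a fixed model and a design satisfying (A1)–(A5) for which (2.1) and (2.2) both fail.*
2. *Take any design satisfying (A5) with $\rho_n\ge L^2$. There are models, depending on $n$ and satisfying (A1)–(A4) with fixed constants and $r_1=r_2=r$, for which (2.1) and (2.2) both fail.*

The omission seems to be inherited. The sum in (A5) matches Theorem 2.1 in the arXiv version of Mies and Steland (2023). That result bounds the coupling error for a sum of independent centered $\xi_i\in\mathbb R^d$ by a multiple of
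$$(d/n)^{1/2-1/r}L^{1/2}\Big\{\sum_i(\mathbb E\|\xi_i\|_2^r)^{2/r}\Big\}^{1/2}.$$
Such a bound cannot hold for summands of arbitrary sizes, as one random sign followed by $n-1$ zeros shows.

## 3 Concluding remark

The proof uses (A5) only to ensure that $p\ge q^*$, that the bias is negligible, that $\log J\asymp\log n$, and that $J^{3+\kappa}=o(n\bar N)$ for some $\kappa>0$. It therefore gives more than stated. With bounded $N_i$ and three moments, it permits $J\le n^{1/3-\varepsilon}$, whereas (A5) requires $J=o(n^{1/5})$.

We have not determined the best power of $\log n$ in (A6). Also, the sharpness in Proposition 2 concerns the class of models allowed by (A1)–(A4). An individual model may need less.

## Supplementary Material

### S.1 A coupling in the sup-norm

In this subsection the dimension $d$ is arbitrary and $\ell=\log(2d)$. Suppose each coordinate of $g\in\mathbb R^d$ is a centered Gaussian variable or a weighted sum of independent random signs, with variance at most $\alpha^2$. The usual sub-Gaussian bound is
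$$(\mathbb E\|g\|_\infty^2)^{1/2}\lesssim\alpha\ell^{1/2}.\tag{S.1}$$

For a centered, square-integrable vector $S$, let $S^*$ denote a centered Gaussian vector with the same covariance. Put
$$\delta(S)=\sup_h|\mathbb Eh(S)-\mathbb Eh(S^*)|,$$
where $h$ ranges over functions that are $1$-Lipschitz for $\|\cdot\|_\infty$. Directly from the definition, $\delta$ is subadditive over independent summands, and it does not increase when coordinates are repeated.

Kantorovich–Rubinstein duality (Dudley, 2002, Theorem 11.8.2) states that some coupling attains
$$\mathbb E\|S-S^*\|_\infty=\delta(S).\tag{S.2}$$
Drawing $S^*$ from its conditional law given $S$ realizes this coupling on an extension of the original space.

The first lemma allows small parts of the summands to be discarded. Its maximal inequality is Lemma 8 of Chernozhukov, Chetverikov and Kato (2015), and we include the proof.

**Lemma 1.** *Let $(u_i,w_i)$ be independent pairs of centered, square-integrable vectors in $\mathbb R^d$, with sums $u$ and $w$. Put $\alpha^2=\max_k\sum_i\mathbb Ew_{ik}^2$. For every $a\ge2$,*
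$$\delta(u+w)\le\delta(u)+C\ell^{1/2}\alpha+C\ell\Big(\sum_{i,k}\mathbb E|w_{ik}|^a\Big)^{1/a}.$$

*Proof.* Taking a Gaussian version $(u^*,w^*)$ of $(u,w)$ gives
$$\delta(u+w)\le\delta(u)+\mathbb E\|w\|_\infty+\mathbb E\|w^*\|_\infty .$$
The last term is bounded by (S.1). For the middle term, put $Q=\mathbb E\max_k\sum_iw_{ik}^2$ and $\gamma^2=\mathbb E\max_{i,k}w_{ik}^2$. Apply symmetrization and (S.1), first to $w_{ik}$ and then to $w_{ik}^2$. With the Cauchy–Schwarz inequality, this gives
$$\mathbb E\|w\|_\infty\lesssim(\ell Q)^{1/2},\qquad Q\le\alpha^2+C\ell^{1/2}\,\mathbb E\max_k\Big(\sum_iw_{ik}^4\Big)^{1/2}\le\alpha^2+C\gamma(\ell Q)^{1/2}.$$
Hence $Q^{1/2}\le\alpha+C\gamma\ell^{1/2}$. Finally, $\gamma^a\le\sum_{i,k}\mathbb E|w_{ik}|^a$. ∎

**Lemma 2.** *Let $\xi_i\in\mathbb R^d$ be independent and centered. Suppose $\max_k\sum_i\mathbb E\xi_{ik}^2\lesssim1$ and $\Lambda:=d\max_k\sum_i\mathbb E|\xi_{ik}|^3\le1$. Then $\delta(\sum_i\xi_i)\lesssim\ell\Lambda^{1/5}$.*

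*Proof.* We may assume $\Lambda>0$. Set $t=\Lambda^{3/5}/d$. Let $u_{ik}$ be $\xi_{ik}\mathbf 1\{|\xi_{ik}|\le t\}$ minus its mean, and let $w_i=\xi_i-u_i$. Then
$$\sum_i\mathbb Ew_{ik}^2\le\frac{\Lambda}{dt}=\Lambda^{2/5},\qquad\sum_{i,k}\mathbb E|w_{ik}|^3\le8\Lambda .$$
By Lemma 1 with $a=3$, it suffices to bound $\delta(u)$ for $u=\sum_iu_i$.

Let $h$ be $1$-Lipschitz. Put $g(x)=\mathbb Eh(x+\varepsilon Z)$, where $Z\sim N(0,I_d)$ and $\varepsilon=\Lambda^{1/5}$. By (S.1), $\|g-h\|_\infty\lesssim\varepsilon\ell^{1/2}$. Differentiating the Gaussian density twice gives
$$y^\top\nabla^2g(x)\,y=\varepsilon^{-2}\,\mathbb E\big[h(x+\varepsilon Z)\{(y^\top Z)^2-\|y\|_2^2\}\big].$$
As a function of $x$, this is Lipschitz for $\|\cdot\|_\infty$ with constant $2\varepsilon^{-2}\|y\|_2^2$. So $g(x+y)$ differs from its second-order Taylor polynomial at $x$ by at most $\varepsilon^{-2}\|y\|_2^2\|y\|_\infty$.

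Now replace the $u_i$, one at a time, by independent Gaussian vectors $u_i^*$. At each step, expand $g$ around the sum of the other terms. The two Taylor polynomials have equal expectations, so
$$|\mathbb Eg(u)-\mathbb Eg(u^*)|\le\varepsilon^{-2}\sum_i\mathbb E\big(\|u_i\|_2^2\|u_i\|_\infty+\|u_i^*\|_2^2\|u_i^*\|_\infty\big).$$
Here $\|u_i\|_\infty\le2t$. By Cauchy–Schwarz and (S.1), $\mathbb E\{(u_{ik}^*)^2\|u_i^*\|_\infty\}\lesssim t\ell^{1/2}\mathbb Eu_{ik}^2$. Since $\sum_{i,k}\mathbb Eu_{ik}^2\lesssim d$, we obtain
$$\delta(u)\lesssim\ell^{1/2}(\varepsilon+\varepsilon^{-2}td)=2\ell^{1/2}\Lambda^{1/5}.\qquad∎$$

### S.2 Rates and spline bounds

This subsection uses only (A1)–(A5). Put $\tau=D/M$, which will be the order of $s_n$.

**Lemma 3.** *With $\kappa=4/\{r(r-2)\}$,*
$$J^{-q^*}=o(\tau L^{-1/2}),\qquad n=o(J^{2q^*+1}),\qquad J^{2+2/(r-2)}=o(n),\qquad J^{3+\kappa}=o(M).$$
*In particular, $\log J\asymp L$, so every positive power of $J$ dominates every power of $L$.*

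*Proof.* Both cases of (A5) can be written as
$$J^{-2q^*}L=o\Big(\frac1n+\frac JM\Big),\qquad\frac{J^{4-2/r}n^{2/r}L^2}{M(M+nJ)}\sum_ib_i^{2/r}\to0.\tag{S.3}$$
By Cauchy–Schwarz, $M(M+nJ)\le nD^2$. Thus $1/n+J/M\le\min(\tau^2,2J/n)$, which gives the first two claims.

Since $b_i^{2/r}\ge\max\{N_i/J,(N_i/J)^2\}$, we have $\sum_ib_i^{2/r}\ge D^2/(2J^2)$. Hence $J^{2-2/r}=o(n^{1-2/r})$, which is the third claim.

The fourth claim follows from the third when $M\ge nJ$. When $M<nJ$, use $b_i\ge1/J$ in (S.3) to get $J^{3-4/r}n^{2/r}=o(M)$, and insert the third claim. ∎

We use three textbook facts (de Boor, 2001, Chapters IX and XII; DeVore and Lorentz, 1993, Chapter 5).

- **(F1)** $B_k\ge0$, $\sum_kB_k=1$, and $B_k$ vanishes outside $[(k-p)/(J+1),\,k/(J+1)]$.
- **(F2)** $\int_0^1(B^\top\theta)^2\asymp J^{-1}\|\theta\|_2^2$ for all $\theta$.
- **(F3)** If $h\in\mathcal H_{j,\gamma}$ with $0\le j<p$, then $\min_\theta\|h-B^\top\theta\|_\infty\lesssim\|h\|_{j,\gamma}J^{-j-\gamma}$.

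By (A2), the eigenvalues of $V$ and the numbers $\mu_k=\mathbb EB_k(X)$ are therefore of order $1/J$. Let $A$ and $\hat A$ be $V$ and $\hat V$ with row $k$ divided by $\mu_k$. The rows of $A$ are nonnegative and sum to one.

**Lemma 4.**

1. *$\|A^{-1}\|_\infty\lesssim1$.*
2. *$\hat A$ is invertible with probability tending to one, and $\|\hat A-A\|_\infty+\|\hat A^{-1}-A^{-1}\|_\infty=O_p(JM^{-1/2})$.*
3. *$\Sigma$ is positive definite, and $\inf_xs_n(x)\gtrsim\tau$ for large $n$.*

*Proof.* (1) This is the band matrix bound of Demko (1977). For a small constant $c>0$, the matrix $R=I-cJV$ has spectral norm at most a constant $\gamma<1$. Each row of $R^j$ has at most $2jp+1$ nonzero entries. So
$$\|V^{-1}\|_\infty\le cJ\sum_{j\ge0}(2jp+1)^{1/2}\gamma^j\lesssim J,$$
and the claim follows from $\mu_k\asymp1/J$.

(2) Both matrices are banded, so
$$\mathbb E\|\hat A-A\|_\infty^2\lesssim\sum_{k,k'}\operatorname{Var}(\hat A_{kk'})\le\sum_k\frac1{M\mu_k}\lesssim\frac{J^2}M\to0 .$$
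Part 1 and a Neumann series give the claims about the inverse.

(3) The projection $\Pi h=B^\top V^{-1}\mathbb E\{B(X)h(X)\}$ fixes splines, and it is bounded in the sup-norm by part 1. Applying (F3) to $G(\cdot,x)$ gives, uniformly in $x$,
$$\operatorname{Cov}\{\Pi\eta(x),\eta(x)\}=\{\Pi G(\cdot,x)\}(x)=G(x,x)+O(J^{-\beta}).$$
By Cauchy–Schwarz, $\operatorname{Var}\{\Pi\eta(x)\}\gtrsim1$ for large $n$. Also $\Sigma_1\succeq0$, $\Sigma_2\succeq c_GV^{-1}/\bar N$, and $\|B(x)\|_2\gtrsim1$ by (F1). Therefore
$$s_n^2(x)\ge\frac{\sum_iN_i(N_i-1)}{M^2}\operatorname{Var}\{\Pi\eta(x)\}+\frac{c_G}MB^\top(x)V^{-1}B(x)\gtrsim\frac{\sum_iN_i^2+JM}{M^2}=\tau^2.\qquad∎$$

### S.3 Proof of Theorem 1

Put $U_{ij}=Y_{ij}-m(X_{ij})$, and define independent centered vectors $\xi_i\in\mathbb R^{J+p}$ by
$$\xi_{ik}=\frac1{D\mu_k}\sum_{j=1}^{N_i}B_k(X_{ij})U_{ij},\qquad S=\sum_i\xi_i .$$

Let $n_{ik}$ count the design points of subject $i$ in the support of $B_k$. It is binomial with mean $O(N_i/J)$, so $\mathbb En_{ik}^a\lesssim N_i/J+(N_i/J)^a$ for integers $2\le a\le r$. Given the design, Minkowski's inequality bounds the $L^a$ norm of $\sum_jB_k(X_{ij})U_{ij}$ by $Cn_{ik}$. Hence
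$$\mathbb E|\xi_{ik}|^a\lesssim D^{-a}N_i(N_i+J)^{a-1},\qquad a=2,\dots,r.\tag{S.4}$$
In particular, $\sum_i\mathbb E\xi_{ik}^2\lesssim1$. Steps 1 and 2, with the subadditivity of $\delta$, show that
$$\delta(S)=o(L^{-1/2}).\tag{S.5}$$

**Step 1: subjects with $N_i\le JL^3$.** Apply Lemma 2 to the sum over these subjects. By (S.4) and $D^2\ge JM$,
$$\Lambda\lesssim J^2L^3/D\le L^3(J^3/M)^{1/2}\lesssim L^3J^{-\kappa/2}.$$
By Lemma 3, their contribution to $\delta(S)$ is $o(L^{-1/2})$.

**Step 2: subjects with $N_i>JL^3$.** For these subjects, nearby coordinates almost agree. Let $K=\lceil L^{3/\beta}\rceil$. Cut $\{1,\dots,J+p\}$ into at most $K$ blocks, each of at most $\lceil(J+p)/K\rceil$ consecutive indices. Let $k'$ be the first index in the block of $k$, and put
$$u_{ik}=\xi_{ik'},\qquad w_{ik}=\xi_{ik}-\xi_{ik'} .$$

The function $\phi=B_k/\mu_k-B_{k'}/\mu_{k'}$ is supported in an interval of length $O(1/K)$. It satisfies $\mathbb E\phi(X)=0$, $\mathbb E|\phi(X)|\le2$ and $\mathbb E\phi^2(X)\lesssim J$. For any $x_0$ in that interval,
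$$D^2\,\mathbb Ew_{ik}^2=N_i(N_i-1)\,\mathbb E\big[\phi(X)\phi(X')\{G(X,X')-G(x_0,x_0)\}\big]+O(N_iJ)\lesssim N_i^2L^{-3}.$$
Summing over these subjects gives $\sum_i\mathbb Ew_{ik}^2\lesssim L^{-3}$, while (S.4) gives $\sum_{i,k}\mathbb E|w_{ik}|^r\lesssim\rho_n^r$. By Lemma 1 and (A6), discarding the $w_i$ costs $O(L^{-1}+L\rho_n)=o(L^{-1/2})$.

The vectors $u_i$ consist of at most $K$ coordinates, repeated. Lemma 2 applies to these coordinates with
$$\Lambda\lesssim K\sum_i(N_i/D)^3\le K\max_iN_i/D\le K\rho_nJ^{-1/r}.$$
This contribution is also $o(L^{-1/2})$, which proves (S.5).

**Step 3: proof of (2.1).** By (F3), choose $\theta$ with $\|m-B^\top\theta\|_\infty\lesssim J^{-q^*}$. The normal equations read
$$\hat A(\hat\theta-\theta)=\tau S+\Delta,\qquad\Delta_k=\frac1{M\mu_k}\sum_{i,j}B_k(X_{ij})(m-B^\top\theta)(X_{ij}).$$
By (F1), $\|\Delta\|_\infty\lesssim\|\hat A\|_\infty J^{-q^*}$.

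Couple $S$ with $S^*$ as in (S.2). By (S.1), $\mathbb E\|S^*\|_\infty\lesssim L^{1/2}$. The vector $\tau A^{-1}S=M^{-1}V^{-1}\sum_{i,j}B(X_{ij})U_{ij}$ has covariance $\Sigma/n$. Hence $Z_n=n^{1/2}\tau\Sigma^{-1/2}A^{-1}S^*$ is standard normal, and $s_n\mathcal G_n=\tau B^\top A^{-1}S^*$. When $\hat A$ is invertible,
$$s_n(T_n-\mathcal G_n)=B^\top\hat A^{-1}\{\tau(S-S^*)+\Delta\}+\tau B^\top(\hat A^{-1}-A^{-1})S^*+(B^\top\theta-m).$$
By (F1), $|B^\top(x)y|\le\|y\|_\infty$ for every $y$. So Lemmas 3 and 4 and (S.5) yield
$$\|T_n-\mathcal G_n\|_\infty=O_p\big\{\delta(S)+J^{-q^*}/\tau+JM^{-1/2}L^{1/2}\big\}=o_p(L^{-1/2}).$$

**Step 4: proof of (2.2).** Let $\mathcal G$ be a separable, almost surely bounded, centered Gaussian process with unit variances. Corollary 2.1 of Chernozhukov, Chetverikov and Kato (2014) states that, for all $\varepsilon\ge0$,
$$\sup_t\mathbb P\big(|\,\|\mathcal G\|_\infty-t\,|\le\varepsilon\big)\le4\varepsilon(1+\mathbb E\|\mathcal G\|_\infty).$$
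The process $\mathcal G_n$ is continuous with unit variances, and Lemma 4 gives $\mathbb E\|\mathcal G_n\|_\infty\lesssim\mathbb E\|S^*\|_\infty\lesssim L^{1/2}$. By (2.1), there is $\varepsilon_n=o(L^{-1/2})$ with $\mathbb P(\|T_n-\mathcal G_n\|_\infty>\varepsilon_n)\to0$. The left side of (2.2) is at most this probability plus $O(\varepsilon_nL^{1/2})$. ∎

### S.4 Proofs of the propositions

**Proof of Proposition 1.** In case 1, $D^2\ge\sum_iN_i^2$ and Lemma 3 give
$$\rho_n^r\lesssim Jn^{1-r/2}\le Jn^{-1/2}=o(J^{-1/(r-2)}).$$
In case 2, insert $b_i\ge(N_i/J)^r$ and $M(M+nJ)\le nD^2$ into the modified form of (S.3). This gives $J^{2-4/r}\rho_n^2\to0$. In both cases $\rho_n$ is bounded by a negative power of $J$, so (A6) holds. ∎

**Proof of Proposition 2.** Step 4 derives (2.2) from (2.1) without (A6), so it suffices to refute (2.2). Take $m=0$, $f=\sigma=1$ and standard normal errors. Let $\zeta_i,\zeta_i'$ be independent random signs.

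(1) Take $\eta_i\equiv\zeta_i$, $q^*=3$, $p=r_1=r_2=4$ and $J=\lfloor n^{1/5}\rfloor$. Let $N_1=\lceil n^{2/3}\rceil$ and $N_i=2$ for $i\ge2$. Then $\bar N\to2$ and
$$\sum_ib_i^{1/2}\asymp nJ^{-1/2}+N_1^2J^{-2}\asymp n^{14/15}.$$
The two expressions in (A5) have orders $n^{-1/5}L^{1/2}$ and $n^{-1/15}L^2$. Thus (A1)–(A5) hold.

Here $D^2=N_1^2+O(JM)$ and $JM/D^2\asymp n^{-2/15}$. Both $\xi_{1k}-N_1\zeta_1/D$ and $\sum_{i\ge2}\xi_{ik}$ have variance $O(JM/D^2)$. So $S_k=\zeta_1+W_k$ with $\max_k\mathbb EW_k^2\lesssim n^{-2/15}$.

The row vector $B^\top(x)A^{-1}$ has sum one and bounded absolute sum. Hence $B^\top(x)A^{-1}S\to\zeta_1$ in $L^2$ and $s_n(x)/\tau\to1$, both uniformly in $x$. Applying (S.1) to $W^*$ shows that $\|\mathcal G_n\|_\infty$ converges in law to $|N(0,1)|$.

On the other hand, $\hat m=\tau B^\top\hat A^{-1}S$ and
$$\|\hat A^{-1}-A^{-1}\|_\infty\|S\|_\infty=O_p(J^{3/2}M^{-1/2})=o_p(1).$$
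So $|T_n(0)|\to1$ in probability, and (2.2) fails at $t=1/2$.

(2) We add a narrow spike to each curve. Let $\psi(y)=\max(1-|y|,0)$ and
$$\eta_i(x)=\zeta_i+\zeta_i'H_iJ^{1/r}\psi\{J(x-\omega_i)\}.$$
All variables here are independent, and $\omega_i$ is uniform on $[0,1]$. The heights satisfy $0<H_i\le n$ and $\mathbb P(H_i>h)=\min(1,h^{-r}/L)$ for $0<h<n$. Then $\mathbb EH_i^r\lesssim1$, so $\sup_x\mathbb E|\eta(x)|^r\lesssim1$. Also $G(x,x)\ge1$ and
$$\mathbb E\{\eta(x)-\eta(y)\}^2\lesssim J^{2/r-1}\min(1,J|x-y|)^2\le|x-y|^{1-2/r}.$$
Thus (A4) holds with fixed constants and $\beta=1/2-1/r$.

Let $\zeta_i'y_i$ be the contribution of the spike to $\xi_i$. Put $\Psi_i=\sum_j\psi\{J(X_{ij}-\omega_i)\}$ and $a_i=J^{1/r}N_i/D$. The vector $y_i$ has $O(1)$ nonzero coordinates, and $\sum_k\mu_ky_{ik}=H_iJ^{1/r}\Psi_i/D$. Hence $\|y_i\|_\infty\gtrsim a_iH_iJ\Psi_i/N_i$.

Suppose $N_i\ge J$ and $a_i>L/n$. Given $\omega_i$, the variable $\Psi_i$ has mean at least $N_i/(2J)\ge1/2$ and variance at most its mean. By the Paley–Zygmund inequality, $\Psi_i\ge N_i/(4J)$ with probability at least $1/12$. So, for a constant $c>0$,
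$$\mathbb P(\|y_i\|_\infty\ge cL)\ge\tfrac1{12}\,\mathbb P(a_iH_i>L)=\tfrac1{12}\min(1,a_i^r/L^{r+1}).$$
The remaining subjects contribute at most $J^2/D+n(L/n)^r=o(1)$ to $\sum_ia_i^r=\rho_n^r\ge L^{2r}$. The displayed probabilities therefore sum to at least $1/12$ for large $n$. By independence,
$$\mathbb P\big(\max_i\|y_i\|_\infty\ge cL\big)\ge1-e^{-1/12}.$$

Condition on everything except the signs $\zeta_i'$. Flipping the sign of a maximizing subject changes $S$ by $\pm2y_i$. So $\|S\|_\infty\ge cL$ with probability at least $(1-e^{-1/12})/2$.

The normal equations give $\tau S_k=(M\mu_k)^{-1}\sum_{i,j}B_k(X_{ij})\hat m(X_{ij})$, and hence $\tau\|S\|_\infty\le\|\hat A\|_\infty\|\hat m\|_\infty$. By Lemma 4 and (S.4), $\|\hat A\|_\infty\to1$ in probability and $s_n\lesssim\tau$. Thus $\|T_n\|_\infty\gtrsim L$ with probability bounded away from zero. Since $\|\mathcal G_n\|_\infty=O_p(L^{1/2})$, (2.2) fails. ∎
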